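# Relaxation Thresholds for Asymptotically Strict Pseudo-Contractions in the Intermediate Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for an asymptotically $\kappa$-strict pseudo-contraction $S$ in the intermediate sense average $S^nx$ with $x$, and the weight of $x$ is customarily kept above $\kappa+\epsilon$. We ask how much weight is needed when $S$ is continuous and $0<\kappa<1$. For the hybrid extragradient method of Ceng and Huang in a Hilbert space, with summable asymptotic errors and a nonempty solution set, the relative weight $\kappa$ guarantees strong convergence and no smaller weight does. Under the same assumptions, the modified Mann iteration converges weakly at the weight $\kappa$. On compact convex subsets of $\mathbb R^d$ the latter iteration needs far less when $\kappa$ is small. For a constant weight $\alpha\le1/2$, its distance to the fixed point set tends to zero if $\alpha\ge e^{-\theta_d/\kappa}$, and for $d\ge4$ this can fail if $\alpha\le e^{-\Theta/\kappa}$. Here $\theta_d>0$ depends only on $d$, and $\Theta$ is absolute.

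**Key Words and Phrases:** Asymptotically strict pseudo-contraction in the intermediate sense, hybrid extragradient method, modified Mann iteration, relaxation parameter, compact group action.

**2020 Mathematics Subject Classification:** 47H09, 47J26, 47J20, 47H10.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(S)$ is the fixed point set of a mapping $S$. The following class is due to Sahu, Xu and Yao [13].

**Definition 1.1.** *Let $\kappa\in[0,1)$. We call $S:C\to C$ an asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense if there are nonnegative null sequences $\{\gamma_n\}$ and $\{c_n\}$ such that, for all $x,y\in C$ and $n\ge1$,*
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2+c_n.\tag{1.1}$$

For $c_n\equiv0$ and summable $\{\gamma_n\}$, Kim and Xu [7] proved weak convergence of the modified Mann iteration
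$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)S^nx_n\tag{1.2}$$
when $F(S)\ne\emptyset$ and $\kappa+\epsilon\le\alpha_n\le1-\epsilon$. The extensions in [13] and by Ceng, Petruşel and Yao [3] keep this range of weights.

Let $A:C\to H$ be *$\rho$-inverse-strongly monotone*, that is, $\rho>0$ and $\langle Ax-Ay,x-y\rangle\ge\rho\|Ax-Ay\|^2$ on $C$. Write $\Omega(A,C)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$, and $P_C$ for the metric projection onto $C$. To find a point of $F(S)\cap\Omega(A,C)$, Ceng and Huang [2] start from $x_0,x_1\in C$ and iterate
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ t_n=\mu_nx_0+(1-\mu_n)P_C(y_n-\lambda_nAy_n),\\ x_{n+1}=(1-\alpha_n-\beta_n)x_n+\alpha_nt_n+\beta_nS^nt_n.\end{cases}\tag{1.3}$$
They too require $\alpha_n\ge\kappa+\epsilon$. They also assume that $S$ is uniformly continuous, that the parameters have bounded variation, and that $S^{n+1}-S^n\to0$ uniformly on bounded sets.

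The restriction on $\alpha_n$ is inherited from the theory of a single $\kappa$-strict pseudo-contraction $T$ [1, 9]. There the weight $\kappa$ already fails, since $T=-\frac{1+\kappa}{1-\kappa}I$ gives $\kappa I+(1-\kappa)T=-I$. For $\kappa>0$, however, this $T$ has unbounded powers and does not satisfy (1.1). We therefore ask: *how much relaxation do the mappings of Definition 1.1 actually need?*

Let $S$ be continuous and $0<\kappa<1$. In Section 3 we show that, for summable errors and a nonempty solution set, the exact condition on constant weights with $\beta>0$ in (1.3) is $\alpha\ge\kappa(\alpha+\beta)$. The three additional assumptions of [2] are not needed. The difficult case is $\alpha=\kappa$, $\beta=1-\kappa$, where the usual estimate loses the term that controls $\|t_n-S^nt_n\|$.

In Section 4 we obtain the same endpoint for (1.2), and then show that $\kappa$ is far from the true threshold in finite dimensions. Fix $d\ge4$ and let $\kappa\to0$. The weight $\alpha$ below which (1.2) can fail to approach $F(S)$, on a compact convex subset of $\mathbb R^d$, has $\log(1/\alpha)$ of exact order $1/\kappa$.

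## 2. Preliminaries

A mapping $T$ is a *$\kappa$-strict pseudo-contraction* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2.$$
By the identity $\|(1-\beta)u+\beta v\|^2=(1-\beta)\|u\|^2+\beta\|v\|^2-\beta(1-\beta)\|u-v\|^2$, this holds exactly when $\kappa I+(1-\kappa)T$ is nonexpansive. In particular, $T$ is $\frac{1+\kappa}{1-\kappa}$-Lipschitz. The same identity and (1.1) show that, for $0\le\beta\le1-\kappa$, the mapping $U=(1-\beta)I+\beta S^n$ satisfies
$$\|Ux-Uy\|^2\le(1+\gamma_n)\|x-y\|^2+c_n.\tag{2.1}$$

By Minty's lemma, $\Omega(A,C)$ consists of those $z\in C$ with $\langle Aw,w-z\rangle\ge0$ for all $w\in C$. It is therefore closed and convex.

**Lemma 2.1.** [13, Lemma 2.6, Propositions 3.1 and 3.2] *Let $S:C\to C$ be continuous and satisfy (1.1).*

(i) *There are $L\ge1$ and $\varepsilon_n\to0$ with $\|S^nx-S^ny\|\le L\|x-y\|+\varepsilon_n$ for all $x,y\in C$ and all $n$.*

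(ii) *If $u_i\in C$, $u_i\to u$ weakly and $\limsup_m\limsup_i\|u_i-S^mu_i\|=0$, then $Su=u$.*

(iii) *$F(S)$ is closed and convex.*

The next estimate is standard.

**Lemma 2.2.** *Let $A$ be $\rho$-inverse-strongly monotone, $p\in\Omega(A,C)$, $x\in C$, $\lambda>0$ and $y=P_C(x-\lambda Ax)$. Then*
$$\|y-p\|^2\le\|x-p\|^2-\Big(1-\frac\lambda{2\rho}\Big)\|x-y\|^2.$$

*Proof.* Since $\langle x-\lambda Ax-y,y-p\rangle\ge0$ and $\langle Ap,y-p\rangle\ge0$,
$$\langle x-y,y-p\rangle\ge\lambda\langle Ax-Ap,y-p\rangle\ge\lambda\rho\|Ax-Ap\|^2-\lambda\|Ax-Ap\|\|x-y\|\ge-\frac{\lambda}{4\rho}\|x-y\|^2.$$
Now expand $\|(x-y)+(y-p)\|^2$. □

The following lemma uses the classical extraction of a fair coin from independent summands; compare Mineka [10].

**Lemma 2.3.** *For each $\delta\in(0,1/2]$ there is a sequence $\eta_m\to0$ with the following property. Let $\xi_1,\dots,\xi_m$ be independent $\{0,1\}$-valued random variables with means in $[\delta,1-\delta]$, let $n>m$, and put $\sigma=\sum_{a=1}^m\xi_a(n-a)$. Then the laws of $\sigma$ and $\sigma+n$ are at $\ell^1$-distance at most $\eta_m$.*

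*Proof.* The triples $\{a,2a,3a\}$ with $a$ a power of $4$ and $3a\le m$ are disjoint, and their number $M$ tends to infinity with $m$. The contribution of such a triple to $\sigma$ takes each of the values $n-3a$ and $(n-a)+(n-2a)=2n-3a$ with probability at least $\delta^3$. Its law is thus a mixture in which, with probability $2\delta^3$, it equals $n-3a$ plus $n$ times a fair coin.

Consequently $\sigma$ has the law of $Y+nW$, where, given $Y$ and a binomial variable $K$ with parameters $(M,2\delta^3)$, the variable $W$ is binomial with parameters $(K,1/2)$. By unimodality, the $\ell^1$-distance between the conditional laws of $W$ and $W+1$ is twice the largest atom, which is at most $2(K+1)^{-1/2}$. Take $\eta_m=2\,\mathbb E(K+1)^{-1/2}$. □

**Lemma 2.4.** *Let $Z$ be a set of at most $d$ complex numbers of modulus one, with $1\notin Z$, and let $\eta=\frac13(8d)^{-d}$. In every sufficiently long interval of integers, a proportion at least $\eta$ of the integers $n$ satisfy $|\omega^n-1|\ge\eta$ for all $\omega\in Z$.*

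*Proof.* Start with $Q=1$. As long as some $\omega^Q$ is a root of unity of order between $2$ and $8d$, multiply $Q$ by that order. This stops after at most $d$ steps, so $Q\le(8d)^d$.

Consider $n\equiv1\pmod Q$. If $\omega^Q=1$, then $|\omega^n-1|=|\omega-1|\ge4/Q$. Otherwise $\omega^Q$ has infinite order or order greater than $8d$. By equidistribution, in every long interval the proportion of these $n$ with $|\arg\omega^n|\le\pi/(8d)$ is then at most $1/(2d)$. After all such $n$ are discarded, at least half of the progression remains. □

## 3. Strong Convergence Theorem

We first show that the iteration cannot keep moving while it stays at a nearly constant distance from a fixed point. The proof compares the iterates with random powers of $S$. Sums of Bernoulli variables were used for the Mann iteration of nonexpansive mappings by Cominetti, Soto and Vaisman [4]. The linear model for the conclusion is the Katznelson–Tzafriri theorem [6].

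**Proposition 3.1.** *Let $S:C\to C$ be continuous and satisfy (1.1), and let $p\in F(S)$. Put $T_n=(1-\beta_n)I+\beta_nS^n$, where $0<\delta\le\beta_n\le\min\{1-\delta,1-\kappa\}$. Suppose that $\{x_n\}\subset C$, $n_i\to\infty$ and $r\ge0$ satisfy, for every $j\ge0$,*
$$\|x_{n_i-j}-p\|\to r,\qquad \|x_{n_i-j}-T_{n_i-j-1}x_{n_i-j-1}\|\to0.$$
*Then $\|x_{n_i-j}-x_{n_i}\|\to0$ for every $j$, and all weak cluster points of $\{x_{n_i}\}$ lie in $F(S)$.*

*Proof.* Translate so that $p=0$, and write $N=n_i$ and $u_j=x_{N-j}$. It suffices to treat a subsequence of an arbitrary subsequence, so we may assume that all the numbers $\langle u_j,u_k\rangle$ converge. Their limits form the Gram matrix of vectors $v_0,v_1,\dots$ of norm $r$ in some Hilbert space. We shall show that these vectors coincide.

Below, $o(1)$ refers to $i\to\infty$ with the other integers fixed. It is uniform for $y$ in bounded subsets of $C$.

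**Step 1.** *Comparison with random powers.* By (2.1), $\|T_{N-j}y-u_{j-1}\|^2\le\|y-u_j\|^2+o(1)$ for $j\ge1$. Both $\|u_j\|$ and $\|u_{j-1}\|$ tend to $r$, so expanding gives
$$\langle T_{N-j}y,u_{j-1}\rangle\ge\langle y,u_j\rangle-\tfrac12\|y\|^2-o(1).\tag{3.1}$$

Fix $m$. Take independent $\{0,1\}$-valued variables $\xi_1,\dots,\xi_m$ with $\mathbb E\xi_k=\beta_{N-k}$, and put $\sigma_j=\sum_{j<k\le m}\xi_k(N-k)$. Then $\sigma_m=0$ and, with $S^0=I$,
$$\mathbb E\,S^{\sigma_{j-1}}y=\mathbb E\,T_{N-j}S^{\sigma_j}y.$$
Every nonzero value of $\sigma_j$ is at least $N-m$, so $\|S^{\sigma_j}y\|\le L\|y\|+o(1)$. Applying (3.1) successively to these points and taking expectations, we get
$$\langle\mathbb E\,S^{\sigma_j}y,u_j\rangle\ge\langle y,u_m\rangle-\tfrac12mL^2\|y\|^2-o(1),\qquad0\le j\le m.\tag{3.2}$$

**Step 2.** *Every $v$ in the closed convex hull $W$ of $\{v_j\}$ satisfies*
$$\limsup_{m\to\infty}\|\kappa v+(1-\kappa)v_m\|\le\|v\|.\tag{3.3}$$

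By continuity we may assume that $v=\sum_{j=0}^Jw_jv_j$ is a finite convex combination. Put $q=\sum_{j=0}^Jw_ju_j$, let $m>J$, and write $Ry=\mathbb E\,S^{\sigma_0}y$.

By Lemma 2.3 with $n=N-k$, the laws of $\sigma_k$ and $\sigma_{k-1}$ are at distance at most $\eta_{m-k}$. Hence, for $j\le J$,
$$\|\mathbb E\,S^{\sigma_j}y-Ry\|\le L\tau_m\|y\|+o(1),\qquad\text{where }\tau_m=\sum_{k=1}^J\eta_{m-k}.$$
Averaging (3.2) with the weights $w_j$ gives
$$\langle Ry,q\rangle\ge\langle y,u_m\rangle-Lr\tau_m\|y\|-\tfrac12mL^2\|y\|^2-o(1).$$
On the other hand, (2.1) and the convexity of the norm give $\|\kappa y+(1-\kappa)Ry\|\le\|y\|+o(1)$. Put $z=\kappa q+(1-\kappa)u_m\in C$. Then
$$\|y\|\|q\|+o(1)\ge\langle\kappa y+(1-\kappa)Ry,q\rangle\ge\langle y,z\rangle-Lr\tau_m\|y\|-\tfrac12mL^2\|y\|^2-o(1).$$

Since $0\in C$, we may take $y=tz$ with $0<t<1$. Letting $i\to\infty$, dividing by $t$ and letting $t\to0$, we obtain $\|\kappa v+(1-\kappa)v_m\|\le\|v\|+Lr\tau_m$. As $\tau_m\to0$, this proves (3.3).

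**Step 3.** *Conclusion.* Let $v$ be the point of least norm in $W$, so that $\|w-v\|^2\le\|w\|^2-\|v\|^2$ for all $w\in W$. Taking $w=\kappa v+(1-\kappa)v_m$ and using (3.3), we find that $v_m\to v$. Thus $\|v\|=r$. Taking $w=v_j$ now gives $v_j=v$ for all $j$, that is, $u_j-u_0\to0$.

Since $\beta_n\ge\delta$, it follows that $S^{N-j}u_j-u_j\to0$ for $j\ge1$. By Lemma 2.1(i), $S^{N-j}u_0-u_0\to0$, and
$$\|S^mu_0-u_0\|\le L\|u_0-S^{N-m-1}u_0\|+\varepsilon_m+\|S^{N-1}u_0-u_0\|=\varepsilon_m+o(1).$$
Lemma 2.1(ii) completes the proof. □

**Theorem 3.2.** *Let $A:C\to H$ be $\rho$-inverse-strongly monotone, and let $S:C\to C$ be a continuous asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense with $\sum(\gamma_n+c_n)<\infty$ and $F(S)\cap\Omega(A,C)\ne\emptyset$. Suppose that:*

(i) *$\{\lambda_n\}\subset[a,b]\subset(0,2\rho)$;*

(ii) *$\{\mu_n\}\subset[0,1]$, $\mu_n\to0$ and $\sum\mu_n=\infty$;*

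(iii) *$\{\beta_n\}\subset[\delta,1-\delta]$ for some $\delta>0$, $\alpha_n+\beta_n\le1$, and $\alpha_n\ge\kappa(\alpha_n+\beta_n)$.*

*Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{t_n\}$ in (1.3) converge strongly to $P_{F(S)\cap\Omega(A,C)}x_0$.*

*Proof.* Translate so that this projection is $0$. Then $\langle x_0,z\rangle\le0$ for all $z\in F(S)\cap\Omega(A,C)$. Put
$$s_n=\alpha_n+\beta_n,\qquad z_n=P_C(y_n-\lambda_nAy_n),\qquad D_n=\|x_n-y_n\|^2+\|y_n-z_n\|^2.$$

**Step 1.** *A recursive inequality.* Lemma 2.2 gives $\|z_n\|^2\le\|x_n\|^2-\nu D_n$, where $\nu=1-b/(2\rho)>0$. Since $\beta_n/s_n\le1-\kappa$, convexity and (2.1) give
$$\|x_{n+1}\|^2\le(1-s_n)\|x_n\|^2+s_n\|t_n\|^2+\gamma_n\|t_n\|^2+c_n.$$
The right side is at most $(1+\gamma_n)\max\{\|x_0\|^2,\|x_n\|^2\}+c_n$, so all the sequences are bounded.

Set $a_n=\|x_n\|^2+\sum_{k\ge n}(\gamma_k\|t_k\|^2+c_k)$. From $\|t_n\|^2\le(1-\mu_n)\|z_n\|^2+2\mu_n\langle x_0,t_n\rangle$ we obtain
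$$a_{n+1}\le a_n-s_n\mu_n\big(\|x_n\|^2-2\langle x_0,t_n\rangle\big)-\nu s_n(1-\mu_n)D_n.\tag{3.4}$$
Define $r\ge0$ by $r^2=\limsup a_n$.

**Step 2.** *If $a_{n_i}\to r^2$, then $\|x_{n_i-1}\|\to r$ and $\limsup_i\langle x_0,t_{n_i-1}\rangle\le0$.*

By (3.4), $a_{n+1}\le a_n+o(1)$. Induction on $j$ therefore gives $a_{n_i-j}\to r^2$ for every $j\ge0$. Fix $j\ge1$ and let $n=n_i-j$. Then (3.4) shows that $D_n\to0$. Hence $t_n-x_n\to0$, and Lemma 2.1(i) gives
$$x_{n+1}-(1-\beta_n)x_n-\beta_nS^nx_n=\alpha_n(t_n-x_n)+\beta_n(S^nt_n-S^nx_n)\to0.$$
Since $\beta_n\le1-\kappa$, Proposition 3.1 applies. Thus all weak cluster points of $\{t_{n_i-1}\}$ lie in $F(S)$.

They also lie in $\Omega(A,C)$ by Minty's lemma, because for $w\in C$ and $n=n_i-1$,
$$\langle Aw,w-y_n\rangle\ge\langle Ay_n,w-y_n\rangle\ge\big\langle Ay_n-Ax_n+\lambda_n^{-1}(x_n-y_n),\,w-y_n\big\rangle\to0.$$
The assertion follows.

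**Step 3.** *We have $r=0$.* The argument is in the spirit of Maingé [8]. Suppose that $r>0$. By Step 2 and (3.4), there are $\eta>0$ and $n_0$ such that, for $n\ge n_0$,
$$a_{n+1}>r^2-\eta\quad\Longrightarrow\quad a_{n+1}\le a_n-\tfrac12r^2s_n\mu_n.$$
The premise holds for arbitrarily large $n$, and it implies $a_n>r^2-\eta$. By backward induction it holds for all $n\ge n_0$. Summing the resulting inequalities contradicts $\sum s_n\mu_n=\infty$.

Hence $x_n\to0$, and then $y_n\to0$ and $t_n\to0$. □

Theorem 3.2 contains [2, Theorem 3.1]. Its last condition cannot be weakened, even when $S^{n+1}=S^n$.

**Example 3.3.** Let $0<\kappa<1$, and take constant weights $\alpha,\beta\ge0$ with $\alpha+\beta\le1$ and $\alpha<\kappa(\alpha+\beta)$. With $\ell=\frac{1+\kappa}{1-\kappa}$, the last inequality reads $\beta\ell-\alpha>\alpha+\beta$. Choose $\omega\in(0,1)$ with $\omega^2(\beta\ell-\alpha)>\alpha+\beta$. On $C=\mathbb R^2$ define
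$$S(u,v)=(\min\{u,-\ell u\},v),\qquad A=I-\omega J,$$
where $J$ is the rotation by $\pi/2$.

Then $S^2=S$, and $\kappa I+(1-\kappa)S$ is the nonexpansive mapping $(u,v)\mapsto(-|u|,v)$. So (1.1) holds with $\gamma_n=c_n=0$. The mapping $A$ is $(1+\omega^2)^{-1}$-inverse-strongly monotone, so $\lambda_n=1$ satisfies (i). Also $F(S)\cap\Omega(A,C)=\{0\}$.

Take $\mu_n=1/(n+1)$, $x_0=0$ and $x_1=(-1,0)$. Since $(I-A)^2=-\omega^2I$, we get $x_n=(-q_n,0)$, where
$$q_{n+1}=\big[1-\alpha-\beta+(1-\mu_n)\omega^2(\beta\ell-\alpha)\big]q_n.$$
The factors are positive and their limit exceeds $1$. Thus $\|x_n\|\to\infty$.

## 4. The Modified Mann Iteration

For $\kappa>0$, our first result allows $\alpha_n\equiv\kappa$ in every Hilbert space.

**Theorem 4.1.** *Let $S:C\to C$ be a continuous asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense with $\sum(\gamma_n+c_n)<\infty$ and $F(S)\ne\emptyset$. If $\max\{\kappa,\delta\}\le\alpha_n\le1-\delta$ for some $\delta>0$, then (1.2) converges weakly to a fixed point of $S$.*

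*Proof.* By (2.1) and summability, $\lim\|x_n-p\|$ exists for every $p\in F(S)$. Proposition 3.1, with $n_i=i$ and $\beta_n=1-\alpha_n$, shows that every weak cluster point is fixed. Opial's lemma [12] gives weak convergence. □

Example 3.3 relies on the operator $A$. Without it, and in finite dimensions, an exponentially small weight is enough. No summability is assumed in the next theorem.

**Theorem 4.2.** *For each $d\ge1$ there is $\theta_d>0$ with the following property. Let $C\subset\mathbb R^d$ be nonempty, compact and convex, and let $S:C\to C$ be a continuous asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense. Suppose that $\alpha_n\equiv\alpha\in(0,1/2]$ and*
$$\kappa\log(1/\alpha)\le\theta_d.$$
*Then $F(S)\ne\emptyset$, and every sequence (1.2) satisfies $\operatorname{dist}(x_n,F(S))\to0$.*

*Proof.* Since $\kappa\le\theta_d/\log2$, we may assume that $\kappa$ is as small as we wish in terms of $d$. In particular, $\kappa\le1/3$. All constants in $O(\cdot)$ are absolute.

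**Step 1.** *Reduction to a compact group.* By Lemma 2.1(i) and continuity, $\{S^n\}$ is equicontinuous. Its uniform closure is therefore a compact commutative semigroup. In such a semigroup the cluster points of the sequence of powers form a compact group $G$ [11].

Let $E$ be the identity of $G$, and put $g=SE$. Since $hE=h$ for all $h\in G$, the powers $g^n=S^nE$ are dense in $G$, and $S^n-g^n\to0$ uniformly on $C$.

Every $h\in G$ is a $\kappa$-strict pseudo-contraction, and hence is $2$-Lipschitz. The set $K=E(C)=F(E)$ is compact and convex, and $G$ acts on it by bijections. Using both $h$ and $h^{-1}$, we get, for $x,y\in K$,
$$\big|\|hx-hy\|^2-\|x-y\|^2\big|\le\kappa\|(x-hx)-(y-hy)\|^2\le9\kappa\|x-y\|^2.\tag{4.1}$$

We have $\operatorname{dist}(x_{n+1},K)\le\alpha\operatorname{dist}(x_n,K)+o(1)$. Thus $u_n=Ex_n$ satisfies
$$x_n-u_n\to0,\qquad u_{n+1}=\alpha u_n+(1-\alpha)g^nu_n+o(1).\tag{4.2}$$

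For $x\in K$, using the Haar probability measure of $G$, put
$$\bar x=\int hx\,dh\in K,\qquad V(x)=\int\|hx-\bar x\|^2dh,\qquad D(x)=\operatorname{diam}Gx.$$
The function $V$ is continuous, and its zero set is $F(S)$. Since $\|h_1x-h_2x\|^2\le4\int\|hh_1x-hh_2x\|^2dh$,
$$V(x)\le D(x)^2\le16V(x).\tag{4.3}$$

**Step 2.** *There is an absolute constant $M$ such that, for $x\in K$ and $k\in G$,*
$$V(\alpha x+(1-\alpha)kx)\le\big(1+M\alpha\kappa\log(1/\alpha)\big)V(x)-\frac\alpha2\|x-kx\|^2.\tag{4.4}$$

The idea, which goes back to John [5], is that a near-isometry can rotate only slightly from one scale to the next. Put $z=kx$, $\Delta=x-z$ and $D=D(x)$. Fix $h\in G$ and define
$$\zeta=\bar x-hz,\qquad f_t=\frac{h(z+t\Delta)-hz}{t}\quad(0<t\le1).$$
The point $hz+t\zeta$ lies in $K$, so it equals $hw$ for some $w\in K$ with $\|w-z\|\le2tD$. Let $t/2\le s\le t$. Polarization and (4.1), applied to the points $z$, $z+s\Delta$ and $w$, give
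$$\langle sf_s,t\zeta\rangle=\langle s\Delta,w-z\rangle+O(\kappa t^2D^2).$$
After division by $st$, the main term does not depend on $s$. Hence $\langle f_s-f_t,\zeta\rangle=O(\kappa D^2)$. Summing over the dyadic scales between $\alpha$ and $1$ yields
$$\langle f_\alpha-f_1,\zeta\rangle=O\big(\kappa D^2\log(1/\alpha)\big).$$

Also $\|f_t\|^2=\|\Delta\|^2+O(\kappa D^2)$ by (4.1). The function
$$\psi(t)=\|h(z+t\Delta)-\bar x\|^2=\|\zeta\|^2-2t\langle f_t,\zeta\rangle+t^2\|f_t\|^2$$
therefore satisfies
$$\psi(\alpha)=(1-\alpha)\psi(0)+\alpha\psi(1)-\alpha(1-\alpha)\|\Delta\|^2+O\big(\alpha\kappa D^2\log(1/\alpha)\big).$$
Integrate over $h$. Both $\psi(0)$ and $\psi(1)$ have integral $V(x)$, and the integral of $\psi(\alpha)$ is at least $V(z+\alpha\Delta)$. Now (4.3) gives (4.4).

**Step 3.** *Each nonfixed point of $K$ has a large Fourier coefficient.* For a nontrivial character $\chi$ of $G$, let
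$$\hat x(\chi)=\int\overline{\chi(h)}\,hx\,dh\in\mathbb C^d.$$
All characters below are nontrivial. Put $\tau=1/(8\sqrt d)$, and call $\chi$ *large at $x$* if $\|\hat x(\chi)\|\ge\tau D(x)>0$.

For $x,y\in K$, consider the kernel $\Phi(h,h')=\langle hx-\bar x,h'y-\bar y\rangle$. It is obtained from $-\frac12\|hx-h'y\|^2$ by centering in each variable. The first inequality in (4.1) thus gives
$$|\Phi(kh,kh')-\Phi(h,h')|\le2\kappa(D(x)+D(y))^2,\qquad k\in G.$$
In $L^2$ we have $\Phi(h,h')=\sum_{\chi,\chi'}\chi(h)\overline{\chi'(h')}\langle\hat x(\chi),\hat y(\chi')\rangle$. Averaging over $k$ retains exactly the terms with $\chi=\chi'$. By Parseval's identity,
$$\sum_{\chi\ne\chi'}|\langle\hat x(\chi),\hat y(\chi')\rangle|^2\le4\kappa^2(D(x)+D(y))^4.\tag{4.5}$$

Take $y=x\notin F(S)$. Then $\iint\Phi^2$ is the trace of the square of the covariance matrix of $hx$, so it is at least $V(x)^2/d$. As $\sum_\chi\|\hat x(\chi)\|^2=V(x)$, for small $\kappa$ we obtain
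$$V(x)\max_\chi\|\hat x(\chi)\|^2\ge\sum_\chi\|\hat x(\chi)\|^4\ge\frac{V(x)^2}d-64\kappa^2D(x)^4\ge\frac{V(x)^2}{4d}.$$
By (4.3), some character is large at $x$.

**Step 4.** *At most $d$ characters are large at some point of $K$.* We first show that a large character persists at smaller scales. Let $\chi$ be large at $x$, and put
$$b=\hat x(\chi),\qquad d\pi(k)=\big(1+\tfrac12\operatorname{Re}\chi(k)\big)dk,\qquad y=\int kx\,d\pi(k)\in K.$$
For $h\in G$,
$$\Big\|hy-\int hkx\,d\pi(k)\Big\|^2=\int\|hy-hkx\|^2d\pi(k)-\frac12\iint\|hkx-hk'x\|^2d\pi(k)\,d\pi(k').$$
The right side vanishes for $h=E$, so it is $O(\kappa D(x)^2)$ by (4.1). Since $D(x)\le\|b\|/\tau$, for small $\kappa$ this gives
$$\big\|hy-\bar x-\tfrac12\operatorname{Re}(\chi(h)b)\big\|\le\|b\|/20,\qquad h\in G.$$
The $\chi$-coefficient of $\frac12\operatorname{Re}(\chi b)$ is $b/2$ if $\chi$ is real, and $b/4$ otherwise. Hence
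$$\tfrac15\|b\|\le\|\hat y(\chi)\|\le\tfrac{11}{20}\|b\|,\qquad D(y)\le\tfrac{11}{10}\|b\|.$$
In particular, $\chi$ is large at $y$. Repeating this construction, we find for every sufficiently small $s>0$ a point at which $\chi$ is large and its coefficient has norm in $[s,5s]$.

Suppose that $d+1$ distinct characters are large somewhere. Choose such a point for each, with a common $s$, and normalize the coefficients. By (4.5) we get $d+1$ unit vectors in $\mathbb C^d$ whose pairwise inner products have modulus at most $200\kappa/\tau^2$. For small $\kappa$ this is less than $1/d$. Their Gram matrix is then strictly diagonally dominant, hence invertible, which is impossible.

**Step 5.** *Conclusion.* The powers of $g$ are dense, so $\chi(g)\ne1$ for every character in Step 4. Apply Lemma 2.4 to these numbers, and call the integers it provides *good*. If $n$ is good and $\chi$ is large at $x$, then
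$$\eta\tau D(x)\le|\chi(g)^n-1|\,\|\hat x(\chi)\|=\Big\|\int\overline{\chi(h)}(hg^nx-hx)\,dh\Big\|\le2\|g^nx-x\|.$$
By Step 3, $\|x-g^nx\|^2\ge\eta^2\tau^2V(x)/4$ for all $x\in K$ and all good $n$.

Now (4.2) and (4.4) give $V(u_{n+1})\le q_nV(u_n)+o(1)$. Here $\log q_n=\alpha(M\theta_d-\eta^2\tau^2/8)$ for good $n$, and $\log q_n=\alpha M\theta_d$ otherwise. Require also that $M\theta_d\le\eta^3\tau^2/16$. Then the products of $q_n$ over all blocks of a fixed large length are at most some $q<1$.

Thus $\limsup V(u_n)\le q\limsup V(u_n)$, so $V(u_n)\to0$. By (4.2), every cluster point of $\{x_n\}$ is fixed, and compactness finishes the proof. □

The exponential scale in Theorem 4.2 is the correct one for every $d\ge4$. Our example uses logarithmic spirals, as in [5].

**Theorem 4.3.** *There is an absolute constant $\Theta$ with the following property. For each $\kappa\in(0,1)$ there are a closed ball $C\subset\mathbb R^4$, a mapping $S:C\to C$ and a point $x_1\in C$ such that:*

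(i) *$S^4=I$, $F(S)=\{0\}$, and every iterate of $S$ is a $\kappa$-strict pseudo-contraction;*

(ii) *for every constant weight $0<\alpha\le e^{-\Theta/\kappa}$, the sequence (1.2) satisfies $\|x_n\|\ge1/2$ for all $n$.*

*Proof.* Identify $\mathbb R^4$ with the quaternions, and let $C$ be the ball of radius $2$ about $0$. Indices $j$ are taken modulo $4$. Put $z_j=\mathbf i^j$ and
$$\omega_0=1,\qquad\omega_1=\mathbf i,\qquad\omega_2=-1,\qquad\omega_3=(-4+3\mathbf i)/5.$$

**Step 1.** *Construction.* Choose smooth paths $w_j(s)$ of unit quaternions, pairwise distinct for every $s$, with $w_j(s)=\mathbf i^{-j}$ for $s\le0$ and $w_j(s)=\omega_j$ for $s\ge1$. For instance, keep $w_0$ and $w_2$ constant, move $w_3$ along the short arc, and then move $w_1$ from $-\mathbf i$ to $\mathbf i$ through $\mathbf j$. There are absolute constants $c,B>0$ such that each path $q=w_{j+k}^{-1}w_j$, $k=1,2,3$, satisfies $\|q-1\|\ge c$ and $\|q'\|\le B$.

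Let $\epsilon=\kappa c^2/(2B)$. Define $\phi_j(0)=z_j$ and
$$\phi_j(y)=z_j+w_j(s(y))^{-1}y,\qquad s(y)=\epsilon\log\frac1{2\|y\|},\qquad0<\|y\|\le\tfrac12.$$
These are homeomorphisms onto the four disjoint balls of radius $1/2$ about the $z_j$. Let $S=\phi_{j+1}\phi_j^{-1}$ on the $j$th ball, and $Sx=\mathbf ix$ elsewhere. The definitions agree on the boundaries. Clearly $S^4=I$ and $F(S)=\{0\}$.

On the $j$th ball, $S^k(z_j+y)=z_{j+k}+q(s(y))y$. Its derivative differs from left multiplication by $q$ by at most $B\epsilon$ in norm. Since $\|\kappa+(1-\kappa)q\|^2=1-\kappa(1-\kappa)\|q-1\|^2$, the derivative of $\kappa I+(1-\kappa)S^k$ has norm at most
$$1-\tfrac12\kappa(1-\kappa)c^2+(1-\kappa)B\epsilon=1.$$
The same bound holds outside the balls. So this continuous, piecewise smooth mapping is nonexpansive, which proves (i).

**Step 2.** *A trapped sequence.* Put $\delta=\frac12e^{-1/\epsilon}$, so that $\phi_j(y)=z_j+\omega_j^{-1}y$ for $\|y\|\le\delta$. Take $\Theta=2B/c^2+7$. Then $\alpha\le e^{-\Theta/\kappa}$ implies $500\alpha\le\delta$.

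The sequence $j_n=n(n-1)/2\bmod4$ repeats the block $0,1,3,2,2,3,1,0$. Let $x_1=z_0$ and write $x_n=z_{j_n}+\omega_{j_n}^{-1}y_n$. If $\|y_n\|\le\delta$, then with $j=j_n$ and $k=j_{n+1}$, the iteration becomes
$$y_{n+1}=\big(1-\alpha+\alpha\omega_k\omega_j^{-1}\big)y_n+\alpha\,\omega_k(z_j-z_k).\tag{4.6}$$
In one period, each of the edges $\{0,1\}$, $\{1,3\}$, $\{3,2\}$ is crossed once in each direction. The additive terms in (4.6) therefore sum to
$$-\alpha\sum_{\{j,k\}}(\omega_j-\omega_k)(z_j-z_k)=-\alpha\Big(-2\mathbf i+\frac{-4+8\mathbf i}5+\frac{4+2\mathbf i}5\Big)=0.$$

Each additive term has norm at most $2\alpha$. Each multiplier has norm at most $1$ and lies within $2\alpha$ of $1$. The first multiplier in a period is $1-\alpha+\alpha\mathbf i$, of norm at most $1-\alpha/2$. Hence, as long as (4.6) applies,
$$\|y_{8m+9}\|\le(1-\alpha/2)\|y_{8m+1}\|+224\alpha^2.$$
Starting from $y_1=0$, induction gives $\|y_{8m+1}\|\le448\alpha$, and $\|y_n\|\le464\alpha\le\delta$ at the intermediate steps. Thus (4.6) always applies, and $\|x_n\|\ge1-\delta\ge1/2$. □

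We do not know whether $\theta_d$ can be chosen independently of $d$, or whether Theorem 4.1 holds for some constant weight below $\kappa$ in infinite dimensions.

## References

[1] F. E. Browder, W. V. Petryshyn, *Construction of fixed points of nonlinear mappings in Hilbert space*, J. Math. Anal. Appl., **20** (1967), 197-228.

[2] L. C. Ceng, S. Huang, *A hybrid extragradient method for asymptotically strict pseudo-contractions in the intermediate sense*, Fixed Point Theory, **11** (2010), No. 2, 189-202.

[3] L. C. Ceng, A. Petruşel, J. C. Yao, *Iterative approximation of fixed points for asymptotically strict pseudocontractive type mappings in the intermediate sense*, Taiwanese J. Math., **15** (2011), No. 2, 587-606.

[4] R. Cominetti, J. A. Soto, J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., **199** (2014), 757-772.

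[5] F. John, *Rotation and strain*, Comm. Pure Appl. Math., **14** (1961), 391-413.

[6] Y. Katznelson, L. Tzafriri, *On power bounded operators*, J. Funct. Anal., **68** (1986), 313-328.

[7] T. H. Kim, H. K. Xu, *Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions*, Nonlinear Anal., **68** (2008), 2828-2836.

[8] P. E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899-912.

[9] G. Marino, H. K. Xu, *Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces*, J. Math. Anal. Appl., **329** (2007), 336-346.

[10] J. Mineka, *A criterion for tail events for sums of independent random variables*, Z. Wahrsch. Verw. Gebiete, **25** (1973), 163-170.

[11] K. Numakura, *On bicompact semigroups*, Math. J. Okayama Univ., **1** (1952), 99-108.

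[12] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591-597.

[13] D. R. Sahu, H. K. Xu, J. C. Yao, *Asymptotically strict pseudocontractive mappings in the intermediate sense*, Nonlinear Anal., **70** (2009), 3502-3511.
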